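# SimpleMKKM Without an Eigengap: Exact Statistical Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple multiple kernel $k$-means (SimpleMKKM) selects kernel weights by minimizing the sum of the $k$ largest eigenvalues of a combined kernel matrix. Its known consistency guarantee assumes an eigengap, yet the minimization itself can close that gap. We determine which rates of convergence are then possible. With $m$ bounded kernels and $n$ samples, the weights converge for every distribution at rate $n^{-2^{m-2}/(2^m-1)}$, and the spectral embedding at rate $n^{-1/(2^{m+1}-2)}$. Both rates are attained for every $m\ge2$ and every $k$. Each distribution has its own exact exponent for the weights, and the exponents that occur are precisely the rationals in $(1/4,1/2]$. Uniformly over distributions, the minimax rate is $n^{-1/4}$.

## 1. Introduction

Multiple kernel clustering merges several similarity measures on the same samples into one, and clusters with the result (Huang et al., 2012). SimpleMKKM (Liu et al., 2020) does this by minimizing kernel alignment over the kernel weights while maximizing it over a relaxed partition matrix. Both are learned from a finite sample, so it matters how quickly they approach their population values.

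Several works address questions of this type. Liang et al. (2023) bound the error of the SimpleMKKM weights by $\widetilde O(k/\sqrt n)$, and use such bounds to justify learning the weights on a subsample. Wang et al. (2025) and Xu et al. (2026) obtain rates for the subspaces learned by related min-max versions of principal component analysis (PCA).

All these rates assume an eigengap. For a fixed kernel, this is a condition on the input. In SimpleMKKM the kernel is an output, chosen to push the leading eigenvalues down, and minimizers of eigenvalue sums often have tied eigenvalues (Overton & Womersley, 1993; Pataki, 1998). This raises a question: *how fast does SimpleMKKM converge when its own weights close the gap?*

In this paper, we answer the question completely at the level of exponents. We first show that the squared weights of SimpleMKKM give its objective quadratic growth, with or without a gap. We then derive one inequality that bounds the weight error from above and from below. It shows that every distribution has a rational exponent, and that the slowest exponent depends on the number of kernels as in Table 1. Finally, we construct examples that attain these rates, and every rational weight exponent between $1/4$ and $1/2$.

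**Table 1.** The slowest rates for a fixed distribution (Theorems 2 and 4).

| Kernels | 2 | 3 | 4 | $m$ |
|---|---|---|---|---|
| Weights | $n^{-1/3}$ | $n^{-2/7}$ | $n^{-4/15}$ | $n^{-2^{m-2}/(2^m-1)}$ |
| Embedding | $n^{-1/6}$ | $n^{-1/14}$ | $n^{-1/30}$ | $n^{-1/(2^{m+1}-2)}$ |

## 2. Related Work

We review SimpleMKKM, the existing statistical guarantees, and the optimization results on which we build.

### 2.1 SimpleMKKM

Let $K_1,\dots,K_m$ be $n\times n$ kernel matrices, with $m\ge2$, and let $\Delta$ be the probability simplex in $\mathbb R^m$. Liu et al. (2020) solve

$$
\min_{\gamma\in\Delta}\ \max_{H^\top H=I_k}\ \operatorname{Tr}(K_\gamma HH^\top),\qquad K_\gamma=\sum_p\gamma_p^2K_p. \tag{1}
$$

The inner maximum is $S_k(K_\gamma)$, the sum of the $k$ largest eigenvalues. It is convex in $\gamma$ (Liu, 2023). Theorem 1 of Liu et al. (2020) states that it is also differentiable, but the proof takes the leading $k$-dimensional eigenspace to be unique. This requires an eigengap, and Section 5.1 exhibits a kink at the minimizer.

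### 2.2 Consistency Under an Eigengap

The closest statistical result is the bound of Liang et al. (2023) quoted above. For min-max PCA, Fries et al. (2026) prove consistency when the population solution is unique. Wang et al. (2025) bound the projector error under an eigengap. Xu et al. (2026) obtain the root-$n$ rate under a gap that is uniform over the optimal dual weights.

### 2.3 Perturbation of Semidefinite Programs

Bonnans & Shapiro (2000, Example 4.54) give a strongly convex semidefinite program whose solution moves by order $\varepsilon^{2/3}$ under a perturbation of size $\varepsilon$. Our two-kernel example is a statistical counterpart of theirs. Ding et al. (2017) characterize when a Lipschitz-type bound holds instead.

Sturm (2000) proves error bounds with exponent $2^{-d}$ for linear matrix inequalities, using the facial reduction of Borwein & Wolkowicz (1981). He shows sharpness by repeated squaring. Lemma 3 adapts his argument, and Theorem 4 uses his chain of constraints. Theorem 5 uses the standard semidefinite representation of geometric means (Ben-Tal & Nemirovski, 2001).

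## 3. SimpleMKKM at a Tied Eigenvalue

We begin with the population problem. We then reduce the effect of a perturbation to a finite-dimensional problem on the tied eigenspace, and bound the sensitivity of that problem.

### 3.1 Population Formulation

Let $x_1,\dots,x_n$ be independent samples from $\mu$. The base kernels are $\kappa_p(x,x')=\langle\phi_p(x),\phi_p(x')\rangle$, with measurable feature maps into separable real Hilbert spaces $\mathcal H_p$. We assume only that

$$\kappa_p(x,x)\le b\quad\text{and}\quad \mathbb E\,\kappa_p(x,x)>0\quad\text{for all }p.$$

Let $\phi=(\phi_p)_p$ take values in $\mathcal H=\bigoplus_p\mathcal H_p$, padded with unused coordinates so that $\dim\mathcal H>k$. Let $\Pi_p$ project onto $\mathcal H_p$, and put $D_\gamma=\sum_p\gamma_p\Pi_p$. Define

$$C=\mathbb E\,\phi(x)\phi(x)^\top,\qquad J(\gamma)=S_k(D_\gamma CD_\gamma).$$

Replacing $\mu$ by the empirical measure gives $\hat C$ and $\hat J(\gamma)=S_k(K_\gamma)/n$. Thus a minimizer $\hat\gamma$ of $\hat J$ solves Eq. (1). Unmarked norms and inner products are Euclidean for vectors and Hilbert–Schmidt for operators.

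Let $\mathcal F=\{X:0\preceq X\preceq I,\ \operatorname{Tr}X\le k\}$. For a trace-class $A\succeq0$ with $k$-th eigenvalue $\lambda$, and $X\in\mathcal F$,

$$
S_k(A)-\langle A,X\rangle=\operatorname{Tr}\big[(A-\lambda I)_+(I-X)\big]+\operatorname{Tr}\big[(\lambda I-A)_+X\big]+\lambda(k-\operatorname{Tr}X). \tag{2}
$$

All three terms are nonnegative, which gives Ky Fan's formula $S_k(A)=\max_{X\in\mathcal F}\langle A,X\rangle$. A maximizer is the identity on the eigenspaces above $\lambda$ and zero on those below. In particular, it commutes with $A$.

Hence $J(\gamma)=\max_{X\in\mathcal F}\Phi(\gamma,X)$, where $\Phi(\gamma,X)=\langle D_\gamma CD_\gamma,X\rangle$.

**Lemma 1.** *The function $J$ has a unique minimizer $\gamma^*$ on $\Delta$. Its entries and the value $J^*=J(\gamma^*)$ are positive. Put*

$$A=D_{\gamma^*}CD_{\gamma^*},\qquad R_p(X)=\operatorname{Tr}(\Pi_pAX)-J^*\gamma_p^*.$$

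*The saddle points of $\Phi$ are the pairs $(\gamma^*,X)$ with $X$ in the nonempty set $\mathcal M=\{X\in\mathcal F:R(X)=0\}$. Moreover,*

$$
J(\gamma)\ \ge\ J^*\sum_p\frac{\gamma_p^2}{\gamma_p^*}\ \ge\ J^*\big(1+\|\gamma-\gamma^*\|_1^2\big)\qquad(\gamma\in\Delta). \tag{3}
$$

*Proof.* We have $J(\gamma)=S_k(\sum_p\gamma_p^2T_p)$, with $T_p=C^{1/2}\Pi_pC^{1/2}\ne0$. So $J>0$. Let $\gamma^*$ be any minimizer. If $\gamma_p^*=0$, then for small $u>0$,

$$J((1-u)\gamma^*+ue_p)\le(1-u)^2J^*+u^2S_k(T_p)<J^*,$$

a contradiction.

The function $\Phi(\gamma,X)=\|X^{1/2}D_\gamma C^{1/2}\|^2$ is convex in $\gamma$, and linear and weakly continuous in $X$. The set $\mathcal F$ is convex and weakly compact. By the minimax theorem, $\gamma^*$ belongs to a saddle point.

The pair $(\gamma^*,X)$ is a saddle point exactly when $\langle A,X\rangle=J^*$ and the derivatives $\partial_p\Phi(\gamma^*,X)$ are all equal. Since $\gamma_p^*\partial_p\Phi(\gamma^*,X)=2\operatorname{Tr}(\Pi_pAX)$, these conditions are equivalent to $R(X)=0$.

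With $s_p=\gamma_p/\gamma_p^*$, every $X\in\mathcal F$ satisfies

$$
J(\gamma)=S_k(A^{1/2}D_s^2A^{1/2})\ge\sum_ps_p^2\,\langle A^{1/2}\Pi_pA^{1/2},X\rangle. \tag{4}
$$

Take $X\in\mathcal M$. It commutes with $A$, so the $p$-th inner product is $J^*\gamma_p^*$. Finally,

$$\sum_p\gamma_p^2/\gamma_p^*=1+\sum_p(\gamma_p-\gamma_p^*)^2/\gamma_p^*\ge1+\|\gamma-\gamma^*\|_1^2$$

by Cauchy–Schwarz. This proves Eq. (3), which implies uniqueness. ∎

We call the second component $\hat X$ of an empirical saddle point the *embedding*. If $K_{\hat\gamma}$ has an eigengap, $\hat X$ is the feature-space form of $HH^\top$: it projects onto the span of the vectors $\sum_iH_{ij}D_{\hat\gamma}\phi(x_i)$, $j\le k$. At a positive tied eigenvalue, it is an average of such projectors.

If $\operatorname{rank}C<k$, then $\operatorname{rank}\hat C<k$ almost surely, and both objectives are traces. In that case $\hat\gamma_p\propto1/\sum_i\kappa_p(x_i,x_i)$ converges at rate $n^{-1/2}$. From now on we assume $\operatorname{rank}C\ge k$.

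### 3.2 The Calculation of the Weight Perturbation

Let $\lambda>0$ be the $k$-th eigenvalue of $A$. Let $V$ be its eigenspace, and $r=\dim V$. Write $P_>,P_V,P_<$ for the spectral projectors above, at and below $\lambda$, and put $\ell=k-\operatorname{rank}P_>$. By Eq. (2), the maximizers of $\langle A,\cdot\rangle$ form the set

$$
\mathcal G=\{P_>+U:\ 0\preceq U\preceq P_V,\ \operatorname{Tr}U=\ell\}\supseteq\mathcal M. \tag{5}
$$

For a symmetric operator $Z$ on $V$ and $\eta\ge0$, define

$$
\omega_Z(\eta)=\max\{\langle Z,X\rangle:X\in\mathcal G,\ \|R(X)\|\le\eta\}-\max_{X\in\mathcal M}\langle Z,X\rangle .
$$

This is the alignment with $Z$ that can be gained by violating the saddle equations by $\eta$.

Now replace $C$ by any trace-class $C'\succeq0$, with objective $J'$ and a saddle point $(\gamma',X')$. Put

$$E=D_{\gamma^*}(C'-C)D_{\gamma^*},\qquad Z=P_VEP_V,\qquad \delta=\|\gamma'-\gamma^*\|_1 .$$

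**Lemma 2.** *There are $L,\varepsilon_0>0$, depending only on the population problem, with the following property. Suppose $\|E\|\le\varepsilon\le\varepsilon_0$, and put $t=\delta+\varepsilon$. Then $t\le L\sqrt\varepsilon$, and some $X^\circ\in\mathcal G$ satisfies*

$$\|X'-X^\circ\|\le Lt,\qquad\|R(X^\circ)\|\le Lt, \tag{6}$$

$$J^*\delta^2\le\langle Z,X^\circ-X\rangle+Lt\,(\|R(X)\|+\varepsilon)\qquad\text{for all }X\in\mathcal G. \tag{7}$$

*Consequently, for every $\eta\ge0$,*

$$\omega_Z(\eta)+J^*\delta^2\le\omega_Z(Lt)+Lt\,(\eta+\varepsilon). \tag{8}$$

*Proof.* Ky Fan's formula gives $\sup_\Delta|J'-J|=O(\varepsilon)$. So $\delta^2=O(\varepsilon)$ by Eq. (3). For small $\varepsilon_0$, all blocks $\Pi_pC'\Pi_p$ are nonzero, and Lemma 1 applies to $C'$.

The operator $B=D_{\gamma'}C'D_{\gamma'}$ satisfies $\|B-A\|=O(t)$. Since $\lambda$ is an isolated eigenvalue of $A$, the spectrum of $B$ splits into three corresponding groups. Their projectors $P_>',P_V',P_<'$ have the same ranks as $P_>,P_V,P_<$, and differ from them by $O(t)$ in operator norm (Kato, 1995).

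Let $W$ be the orthogonal polar factor of $P_>P_>'+P_VP_V'+P_<P_<'=I+O(t)$. Then $W=I+O(t)$, and conjugation by $W$ maps each primed projector to the unprimed one. Put $X^\circ=WX'W^\top$. Eq. (2) for $B$ shows that $X^\circ\in\mathcal G$, and $\|X^\circ-X'\|=O(t)$ because $\|X'\|\le\sqrt k$. Lemma 1 gives

$$\operatorname{Tr}(\Pi_pBX')=S_k(B)\gamma_p'=J^*\gamma_p^*+O(t).$$

This proves Eq. (6).

We next bound $J'(\gamma')$ from both sides. Put $A'=A+E$. Comparing $\gamma'$ with $\gamma^*$ at the saddle point gives

$$J'(\gamma')\le\langle A',X'\rangle\le J^*+\langle E,X^\circ\rangle+O(\varepsilon t). \tag{9}$$

For the lower bound, write $X\in\mathcal G$ as $\sum_ic_iu_iu_i^\top$. Here $c_i\ge0$, $\sum_ic_i=k$, and the $u_i$ are orthonormal eigenvectors of $A$ with eigenvalues $\lambda_i\ge\lambda$. We have

$$\big\|(A'^{1/2}-\sqrt{\lambda_i}\,I)u_i\big\|=\big\|(A'^{1/2}+\sqrt{\lambda_i}\,I)^{-1}Eu_i\big\|\le\varepsilon/\sqrt\lambda .$$

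Hence the numbers $a_p=\langle A'^{1/2}\Pi_pA'^{1/2},X\rangle$ satisfy

$$a_p=J^*\gamma_p^*+R_p(X)+O(\varepsilon),\qquad\sum_pa_p=J^*+\langle E,X\rangle .$$

Let $s_p=\gamma_p'/\gamma_p^*$. Then $s_p^2-1=O(\delta)$ and $\sum_p(s_p^2-1)\gamma_p^*\ge\delta^2$. Eq. (4) remains valid with $J',A'$ in place of $J,A$. Therefore

$$
\begin{aligned}
J'(\gamma')&\ge\sum_pa_p+\sum_p(s_p^2-1)a_p\\
&\ge J^*+\langle E,X\rangle+J^*\delta^2-O\big(\delta(\|R(X)\|+\varepsilon)\big).
\end{aligned}
$$

Since $X^\circ-X$ is supported on $V$, comparison with Eq. (9) gives Eq. (7). To obtain Eq. (8), choose $X$ to attain the first maximum in $\omega_Z(\eta)$, and use Eq. (6). ∎

Eq. (8) works in both directions. Taking $\eta=0$ bounds $\delta$ from above, and taking $\eta$ to be a large multiple of $t$ bounds it from below.

### 3.3 The Error Bound

Define $q=1$ if $\mathcal M$ meets the relative interior of $\mathcal G$, and $q=\min(m,r)$ otherwise. An eigengap at $\gamma^*$ makes $\mathcal G$ a single point, so it gives $q=1$.

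**Lemma 3.** *On $\mathcal G$, we have $\operatorname{dist}(X,\mathcal M)=O(\|R(X)\|^{2^{1-q}})$. Hence $\omega_Z(\eta)=O(\|Z\|\eta^{2^{1-q}})$.*

*Proof.* Consider any set $\mathcal G$ of the form (5), and any affine map $R$ on it with a nonempty zero set $\mathcal M$. Let $j$ be the dimension of the span of its components, as functions on $\mathcal G$. We prove the bound with exponent $2^{-d}$, where $d=\min(j,\dim V-1)$, by induction on $d$. In our problem $j\le m-1$, because $\sum_pR_p=0$ on $\mathcal G$. Write $\eta=\|R(X)\|$. Since $\eta$ is bounded, a bound with one exponent implies the bound with any smaller positive exponent.

Suppose first that some $X_0\in\mathcal M$ lies in the relative interior. This includes the case $d=0$. By linear algebra, $R$ has a zero in the affine hull of $\mathcal G$ within $O(\eta)$ of $X$. Mixing that zero with $X_0$, with weight $O(\eta)$ on $X_0$, gives a point of $\mathcal M$. So exponent $1$ holds.

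Otherwise, $0$ lies on the relative boundary of the convex set $R(\mathcal G)$. Some linear combination $g$ of the $R_p$ is therefore nonnegative and not identically zero on $\mathcal G$. Its minimum is zero, so

$$g(P_>+U)=S_\ell(B)-\langle B,U\rangle$$

for a symmetric $B$ on $V$ that is not a multiple of the identity. Adding a multiple of the identity, we may assume $B\succeq0$.

Split $V=V_+\oplus V_0\oplus V_-$ into the spectral subspaces of $B$ above, at and below its $\ell$-th eigenvalue. By Eq. (2),

$$\operatorname{Tr}(I-U_{++})+\operatorname{Tr}U_{--}=O(\eta).$$

Since $U$ and $I-U$ are positive semidefinite, all off-diagonal blocks of $U$ are $O(\sqrt\eta)$. Also $\operatorname{Tr}U_{00}=\ell-\dim V_++O(\eta)$. Thus $X$ lies within $O(\sqrt\eta)$ of a point $X_1$ of the face $\{g=0\}$, and $\|R(X_1)\|=O(\sqrt\eta)$.

This face contains $\mathcal M$ and has the form (5), with $V_0$ in place of $V$. Both $j$ and $\dim V$ have decreased. The induction hypothesis gives $\operatorname{dist}(X_1,\mathcal M)=O\big((\sqrt\eta)^{2^{1-d}}\big)=O(\eta^{2^{-d}})$. ∎

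## 4. The Convergence Analysis

We now take $C'=\hat C$ and write $\delta_n=\|\hat\gamma-\gamma^*\|_1$. We treat the uniform rate, the worst rate for a fixed distribution, and the exact rate, in that order.

We use one concentration inequality. An average of $n$ i.i.d. Hilbert-space vectors of norm at most $b$ lies within

$$b\big(1+\sqrt{2\log(1/\alpha)}\big)/\sqrt n \tag{10}$$

of its mean with probability at least $1-\alpha$. This follows from the variance bound and McDiarmid's inequality. Our estimation lower bounds use Le Cam's two-point method (Tsybakov, 2009).

### 4.1 The Uniform Rate

**Theorem 1.** *With probability at least $1-\alpha$,*

$$\delta_n^2\le\frac{2b}{J^*}\sqrt{\frac kn}\Big(1+\sqrt{2\log(m^2/\alpha)}\Big).$$

*Conversely, take linear kernels on $m$ views in $\mathbb R^{k+1}$. For every $n$ and every estimator of $\gamma^*$, there is a distribution with $b=4k$ and $J^*\ge1/(4m)$ under which the $\ell_1$ error is at least $n^{-1/4}/(16km)$ with probability at least $1/3$.*

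*Proof.* Ky Fan's formula gives

$$\sup_\Delta|\hat J-J|\le\sqrt k\,\max_{p,p'}\|\Pi_p(\hat C-C)\Pi_{p'}\|.$$

Apply Eq. (10) to the $m^2$ blocks. The upper bound follows, because $J^*\delta_n^2\le2\sup_\Delta|\hat J-J|$ by Eq. (3).

For the converse, put $\tau=n^{-1/4}/2$ and $u=(1,-1,0,\dots,0)\in\mathbb R^m$. Let $\zeta$ be a random sign with mean $\theta\in\{0,2\tau^2\}$. Let $w$ be independent and uniform on $\{\pm1\}^{k-1}$. The $p$-th view is $(\sqrt{1+\zeta\tau u_p}\,e_\zeta,\ 2w)$, where $e_+,e_-$ is an orthonormal basis of $\mathbb R^2$. Then

$$J(\gamma)=4(k-1)\|\gamma\|^2+\max_\pm\frac{1\pm\theta}2f_\pm(\gamma),\qquad f_\pm(\gamma)=\sum_p\gamma_p^2(1\pm\tau u_p).$$

The maximum is at least $(1-\theta^2)\|\gamma\|^2/2$, so $J^*\ge1/(4m)$. For $\theta=0$, this also shows that $\gamma^*$ is uniform.

For $\theta=2\tau^2$, the $+$ branch of $J$ is minimized by $\gamma_p\propto1/(1+\tau'u_p)$, where

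$$\tau'=\frac{\tau(1+\theta)}{8(k-1)+1+\theta}\in\Big[\frac{\tau}{8k},\tau\Big].$$

At that point,

$$f_--f_+=2\tau(\gamma_2^2-\gamma_1^2)\le4\tau^2\|\gamma\|^2=\theta(f_++f_-).$$

So the $+$ branch is active there, and the point is $\gamma^*$. Its $\ell_1$ distance from the uniform vector is at least $\gamma_2-\gamma_1\ge2\tau'/m\ge n^{-1/4}/(8km)$.

The $\chi^2$ divergence between the two sample laws is $(1+4\tau^4)^n-1\le e^{1/4}-1$. Their total variation distance is thus below $1/3$. Under one of them, the estimator errs by at least half the separation with probability at least $1/3$. ∎

### 4.2 The Rate for a Fixed Distribution

The distributions in this lower bound change with $n$. The next theorem shows that every fixed distribution does strictly better. Put

$$\rho_q=\frac{2^{q-2}}{2^q-1},\qquad\sigma_q=\frac1{2^{q+1}-2}.$$

Both decrease in $q$, and $\rho_1=\sigma_1=1/2$.

**Theorem 2.** *There is a constant $L'$, depending on the population problem, such that for all $n$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

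$$\delta_n\le L'\Big(\frac{\log(e/\alpha)}n\Big)^{\rho_q},\qquad\operatorname{dist}(\hat X,\mathcal M)\le L'\Big(\frac{\log(e/\alpha)}n\Big)^{\sigma_q}.$$

*In particular, the exponents $\rho_m$ and $\sigma_m$ hold for every distribution.*

*Proof.* Put $\beta=2^{1-q}$ and $\varepsilon=\|E\|$. Both errors are bounded, so after enlarging $L'$ it suffices to treat small $\varepsilon$, for which $\varepsilon\le t\le1$.

Eq. (8) with $\eta=0$ and Lemma 3 give $\delta_n^2=O(\varepsilon t^\beta)$. Hence $t^2=O(\varepsilon t^\beta)$, that is, $t=O(\varepsilon^{1/(2-\beta)})$. Eq. (6) and Lemma 3 give $\operatorname{dist}(\hat X,\mathcal M)=O(t^\beta)$. Now bound $\varepsilon$ by Eq. (10), and note that $\rho_q=1/(4-2\beta)$ and $\sigma_q=\beta\rho_q$. ∎

### 4.3 The Exact Exponent

We say that a problem has *exponent* $\rho<1/2$ if $n^\rho\delta_n$ is bounded in probability and $\liminf_n\Pr(n^\rho\delta_n\ge c)>0$ for some $c>0$. It has exponent $1/2$ if $\sqrt n\,\delta_n$ is bounded in probability. The following deterministic lemma converts the growth of $\omega$ into an exponent.

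**Lemma 4.** *Fix $\Gamma,a,a',\eta_0>0$ and $0<\beta\le1$, and put $\rho=1/(4-2\beta)$. Consider perturbations with $\|E\|\le\Gamma/\sqrt n$, and put $z=\sqrt nZ$. The following hold uniformly over these perturbations, for large $n$.*

1. *If $\omega_z(\eta)\le a'\eta^\beta$ on $[0,\eta_0]$, then $\delta=O(n^{-\rho})$.*
2. *If, in addition, $\beta<1$ and $\omega_z(\eta)\ge a\eta^\beta$ on $[0,\eta_0]$, then $\delta\ge cn^{-\rho}$ for a constant $c>0$.*

*Proof.* Apply Lemma 2 with $\varepsilon=\Gamma/\sqrt n$. Then $t\to0$ uniformly, and $\omega_Z=n^{-1/2}\omega_z$. Taking $\eta=0$ in Eq. (8) gives $t^2=O(n^{-1/2}t^\beta)$, which proves the first claim.

For the second, take $\eta=Nt$, where $aN^\beta=a'L^\beta+1$. Eq. (8) gives

$$n^{-1/2}t^\beta\le\omega_Z(Nt)-\omega_Z(Lt)\le L(N+1)t^2 .$$

So $t$ is at least a constant times $n^{-\rho}$. Since $\varepsilon=o(n^{-\rho})$, the same holds for $\delta$. ∎

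**Theorem 3.** *Every problem has an exponent $\rho$, which is a rational number in $[\rho_q,1/2]$.*

*If $\rho<1/2$, no estimator improves on it locally. That is, there are $c>0$ and a bounded mean-zero function $g$ such that, for large $n$, every estimator of the population weights errs by at least $cn^{-\rho}$ with probability at least $c$, under $\mu$ or under $\mu_n=(1+g/\sqrt n)\mu$.*

*Proof.* Put $\xi=P_VD_{\gamma^*}\phi(x)$ and $Y=\xi\xi^\top-\lambda P_V$. Then $Y$ is bounded and has mean zero. Let $\mathcal N$ be the linear span of its support. The empirical noise $z_n=\sqrt nZ$ lies in $\mathcal N$ and converges in law to a nondegenerate Gaussian on $\mathcal N$. If $\mathcal N=\{0\}$, Lemma 4 gives exponent $1/2$. Assume otherwise.

*Step 1: $\omega$ follows a power law for almost every $z$.* The function $(z,\eta)\mapsto\omega_z(\eta)$ is uniformly Lipschitz in $z$ and concave in $\eta$. So it is continuous on $\mathcal N\times(0,\infty)$.

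By the Tarski–Seidenberg theorem, its graph is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial (Bochnak et al., 1998). Hence

$$\sum_{(i,j)\in\mathcal I}c_{ij}(z)\,\eta^i\,\omega_z(\eta)^j=0$$

for a finite nonempty set $\mathcal I$ and nonzero polynomials $c_{ij}$ on $\mathcal N$. The set $\mathcal O$ on which no $c_{ij}$ vanishes is open and has full measure.

Fix a closed ball $\mathcal B\subset\mathcal O$. If $z\in\mathcal B$ and $\omega_z(\eta)>0$, the two terms of largest absolute value in the sum are within a factor $|\mathcal I|$ of each other. So, for a constant $\Lambda\ge1$ depending on $\mathcal B$, two distinct index pairs satisfy

$$\Lambda^{-1}\le\eta^{i-i'}\omega_z(\eta)^{j-j'}\le\Lambda .$$

For small $\eta$ this forces $j\ne j'$. Thus $\omega_z(\eta)$ is zero or lies in a band $[\Lambda^{-1}\eta^\beta,\Lambda\eta^\beta]$. Here $\beta=(i'-i)/(j-j')$ belongs to a finite set of rationals that does not depend on $\mathcal B$.

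For $\eta_0$ small enough, the bands are disjoint whenever $0<\eta\le\eta_0$. Since $\mathcal B\times(0,\eta_0]$ is connected, $\omega$ either vanishes throughout this set or stays in one band.

*Step 2: the rate.* Let $\beta_*$ be the minimum of $1$ and all band exponents that occur, over all balls. Lemma 3 gives $\beta_*\ge2^{1-q}$. Put $\rho=1/(4-2\beta_*)$.

The interiors of finitely many such balls cover a set of Gaussian measure as close to one as desired. Also, $\sqrt n\|E\|$ is bounded in probability. The portmanteau theorem and Lemma 4(1) show that $n^\rho\delta_n$ is bounded in probability.

If $\beta_*<1$, take a ball with exponent $\beta_*$. For $\Gamma$ large enough, the event that $z_n$ lies in this ball and $\sqrt n\|E\|\le\Gamma$ has probability bounded away from zero for large $n$. Lemma 4(2) applies on that event.

*Step 3: other estimators.* Let $z_0$ be the center of that ball. The covariance of $Y$ is invertible on $\mathcal N$. So $g=\langle\operatorname{Cov}(Y)^{-1}z_0,Y\rangle$ is bounded, has mean zero, and satisfies $\mathbb E[gY]=z_0$.

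Apply Lemma 4(2) with $C'$ the second-moment operator of $\mu_n$, for which $z=z_0$. The population weights of $\mu$ and $\mu_n$ are at least a constant times $n^{-\rho}$ apart.

Let $\Omega$ be the event that the estimate is strictly closer to the weights of $\mu_n$ than to those of $\mu$. By Cauchy–Schwarz,

$$\mu_n^{\otimes n}(\Omega)^2\le e^{\mathbb Eg^2}\mu^{\otimes n}(\Omega).$$

So either $\mu_n^{\otimes n}(\Omega)\le1/2$ or $\mu^{\otimes n}(\Omega)\ge e^{-\mathbb Eg^2}/4$. Each case gives the claim. ∎

These results extend those of Liang et al. (2023) in three respects. (1) They need no eigengap. (2) They give the root-$n$ rate whenever $q=1$, which covers a gap at the single point $\gamma^*$ and also some ties. (3) They identify the exact rate when it is slower than root-$n$. On the other hand, the constant in Theorem 2 is not explicit.

## 5. Extremal Examples

It remains to show that the slow rates occur. We start with an example that can be solved by hand, and then give a general construction.

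### 5.1 Two Kernels on a Fair Coin

Let $k=1$, let $x$ be a uniform sign, and take $\kappa_1=1+2xx'$ and $\kappa_2=1$. Write $\gamma_1=1/2-u$, and let $\bar x$ be the sample mean. A $2\times2$ eigenvalue calculation gives

$$\hat J=\tfrac12+2u^2-u+\sqrt{u^2+2\gamma_1^2(\gamma_1^2+\gamma_2^2)\,\bar x^2}.$$

For the population, and for any balanced sample, this equals $\tfrac12+2u^2-u+|u|$. The minimizer $u=0$ is a kink.

Substitute $u=|\bar x|^{2/3}v$ with $v>0$. As $\bar x\to0$,

$$|\bar x|^{-4/3}\big(\hat J-\tfrac12\big)\to2v^2+\frac1{8v}.$$

By convexity, the rescaled minimizers converge to $v=32^{-1/3}$. Hence

$$n^{1/3}\big(\tfrac12-\hat\gamma_1\big)\ \xrightarrow{\ d\ }\ (\chi_1^2/32)^{1/3}.$$

The error has order $n^{-1/3}$, and its limit is one-sided.

### 5.2 Construction Settings

The next lemma realizes any feasible linear system on trace-one positive semidefinite matrices as the saddle equations of SimpleMKKM.

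**Lemma 5.** *Let $G_1,\dots,G_{m-1}$ be symmetric $r\times r$ matrices. Suppose some $U_0\succeq0$ of trace one satisfies $\langle G_p,U_0\rangle=0$ for all $p$. Let $x\in\mathbb R^r$ be a finitely supported random vector with mean zero and $\mathbb Exx^\top=I$.*

*For every $k\ge1$, there are $m$ kernels on a finite space, with mean-zero features and unit diagonal, for which $V\cong\mathbb R^r$ and $\ell=1$. Up to positive constant factors,*

$$R_p(P_>+U)=\langle G_p,U\rangle\quad(p<m),\qquad Z=\frac1n\sum_ix_ix_i^\top-I .$$

*Proof.* Put $G_m=-\sum_{p<m}G_p$, and scale all $G_p$ by a common factor so that their operator norms are at most $1/2$. Let $w$ be uniform on $\{\pm1\}^{k-1}$ and $v$ uniform on $\{\pm e_1,\dots,\pm e_N\}$, with $x,w,v$ independent. Set

$$\phi_p=\big((I+G_p)^{1/2}x,\ 2w,\ \psi_p(x)v\big).$$

Here $\psi_p(x)\ge0$ is chosen so that $\|\phi_p\|^2$ equals a common constant $b$. Take $N>2b$.

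The three groups of coordinates are uncorrelated, so $D_\gamma CD_\gamma$ splits into three blocks:

- The first has the nonzero spectrum of $\sum_p\gamma_p^2(I+G_p)$, which lies in $[\frac12\|\gamma\|^2,\frac32\|\gamma\|^2]$.
- The second has $k-1$ nonzero eigenvalues, all equal to $4\|\gamma\|^2$.
- The third has operator norm at most $b\|\gamma\|^2/N<\frac12\|\gamma\|^2$.

Testing against $U_0$ gives

$$J(\gamma)=4(k-1)\|\gamma\|^2+\lambda_{\max}\Big(\sum_p\gamma_p^2(I+G_p)\Big)\ge(4k-3)\|\gamma\|^2,$$

with equality at the uniform vector. So $\gamma^*$ is uniform and $J^*=(4k-3)/m$.

The map $Wx=m^{-1/2}((I+G_p)^{1/2}x)_p$ is an isometry, and the first group of $D_{\gamma^*}\phi$ is $Wx/\sqrt m$. Thus $\lambda=1/m$, the space $V$ is the range of $W$, and $Z$ has the stated form. Also,

$$R_p(P_>+WUW^\top)=\frac{4(k-1)+\langle I+G_p,U\rangle-(4k-3)}{m^2}=\frac{\langle G_p,U\rangle}{m^2}.$$

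Finally, divide all kernels by $b$. ∎

### 5.3 Construction Results

**The slowest rates.** We write $a_n\asymp_Pb_n$ when both $a_n/b_n$ and $b_n/a_n$ are bounded in probability as $n\to\infty$.

**Theorem 4.** *Let $m,r\ge2$ and $k\ge1$, and put $q=\min(m,r)$. There is a problem with $m$ kernels as in Lemma 5 and $\dim V=r$, for which $\mathcal M$ is a single rank-$k$ projector $X^*$ and*

$$\delta_n\asymp_Pn^{-\rho_q},\qquad\|\hat X-X^*\|\asymp_Pn^{-\sigma_q}.$$

*Proof.* Put $d=q-1$ and $\beta=2^{-d}$. Index coordinates by $0,\dots,r-1$, and let $x$ be uniform on $\{\pm1\}^r$. Apply Lemma 5 to the $d$ equations

$$U_{jj}=U_{0,j+1}\quad(1\le j<d),\qquad\sum_{j\ge d}U_{jj}=0,$$

setting any unused $G_p$, $p<m$, to zero. A zero diagonal entry of a positive semidefinite matrix forces a zero row. Working downward from $j=d$, the only trace-one solution is therefore $e_0e_0^\top$.

For small $u>0$, take

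$$y=(1,\pm u,u^2,u^4,\dots,u^{2^{d-1}},0,\dots,0),\qquad U=yy^\top/\|y\|^2,$$

where only the coordinates $0,\dots,d$ of $y$ are nonzero. This matrix satisfies the first $d-1$ equations and violates the last by at most $u^{2^d}$. With the appropriate sign,

$$\langle z,U-e_0e_0^\top\rangle=2|z_{01}|u+O(\|z\|u^2).$$

Together with Lemma 3, this shows that $\omega_z(\eta)$ has order exactly $\eta^\beta$ as $\eta\to0$. The constants are uniform when $z$ is bounded and $|z_{01}|$ is bounded below. The entry $(z_n)_{01}$ converges in law to a nondegenerate normal variable. Lemma 4 therefore gives $\delta_n\asymp_Pn^{-\rho_q}$.

For the embedding, use Eqs. (6) and (7) with $X=X^*$ and $\varepsilon=\Gamma/\sqrt n$. On the event $\|E\|\le\varepsilon$,

$$\|\hat X-X^*\|\ge J^*\delta_n^2/\varepsilon-2Lt .$$

The first term has order $n^{1/2-2\rho_q}=n^{-\sigma_q}$, and the second has smaller order. The event has probability as close to one as desired for large $\Gamma$. Theorem 2 gives the matching upper bound. ∎

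If the empirical eigenvalue is also tied, $\hat X$ is an average of the projectors that Eq. (1) may return. By convexity, at least one of them obeys the same lower bound.

**The possible exponents.** We finish with the converse of Theorem 3.

**Theorem 5.** *For each $k\ge1$, the set of exponents of SimpleMKKM, over all $m$, kernels and distributions, is $\mathbb Q\cap(1/4,1/2]$.*

*Proof.* Theorem 3 gives one inclusion, and any problem with an eigengap has exponent $1/2$. Given a rational $\rho\in(1/4,1/2)$, write $\beta=2-1/(2\rho)=i/j$, with integers $0<i<j$.

*The equations.* Take a perfect binary tree with $N\ge j$ leaves and root $o$. Attach a real variable $y_v$ to each internal node. Give $i$ leaves the value $0$, give $j-i$ leaves the value $1$, and give the other $N-j$ leaves the value $y_o$.

Let $B(y)$ be block diagonal, with a block

$$\begin{pmatrix}y_{v'}&y_v\\y_v&y_{v''}\end{pmatrix}$$

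for each internal node $v$ with children $v',v''$. Its size is $s=2(N-1)$. Put $r=2s+2$ and

$$U(y)=\frac1{s+1}\Big[B(y)\oplus\big(I_s-\operatorname{Diag}B(y)\big)\oplus y_o\oplus(1-y_o)\Big],$$

where $\operatorname{Diag}$ keeps only the diagonal. These matrices form an affine space $\mathcal A$ of trace-one matrices, and $U(0)\succeq0$.

In Lemma 5, let $G_1,\dots,G_{m-1}$ be a basis of the orthogonal complement of $\operatorname{span}\mathcal A$ in the symmetric matrices. For trace-one $U$, the residual $\|R(P_>+U)\|$ is then comparable to $\operatorname{dist}(U,\mathcal A)$.

*The noise.* Consider the orthonormal basis made of $(e_l\pm e_{s+l})/\sqrt2$ for $l\le s$, together with $e_{r-1}$ and $e_r$. Let $x$ be $\sqrt r$ times a uniformly chosen basis vector, with a uniform sign. Then $\mathcal N$ consists of the traceless matrices that are diagonal in this basis.

In this basis, only the last two diagonal entries of $U(y)$ depend on $y$. Hence, for $z\in\mathcal N$,

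$$\langle z,U(y)-U(0)\rangle=\bar z\,y_o,\qquad\bar z=\frac{z_{r-1,r-1}-z_{rr}}{s+1}. \tag{11}$$

*Upper bound on $\omega$.* Suppose $U\succeq0$ has trace one and residual at most $\eta\in(0,1]$. Then $U$ is within $O(\eta)$ of some $U(y)$, so $B(y)+O(\eta)I\succeq0$. The determinants of the blocks give

$$|y_v|+\eta=O\Big(\sqrt{(|y_{v'}|+\eta)(|y_{v''}|+\eta)}\Big).$$

Iterating down the tree yields

$$(|y_o|+\eta)^N=O\big(\eta^i(|y_o|+\eta)^{N-j}\big).$$

So $|y_o|=O(\eta^\beta)$. Letting $\eta\to0$ shows that $y_o=0$ on $\mathcal M$. By Eq. (11), $\omega_z(\eta)=O(\|z\|\eta^\beta)$ for all $z\in\mathcal N$.

*Lower bound on $\omega$.* Give the zero leaves the value $\eta$ instead, and the last $N-j$ leaves the value $\eta^\beta$. Give each internal node the geometric mean of its children. All values lie in $[0,1]$, and the root receives $(\eta^{i+\beta(N-j)})^{1/N}=\eta^\beta$.

The resulting matrix is positive semidefinite and has trace one. It lies within $O(\eta)$ of a matrix $U(y)$ with $y_o=\eta^\beta$. By Eq. (11), $\omega_z(\eta)$ is at least a constant times $\eta^\beta$ for small $\eta$, locally uniformly on the half-space $\bar z>0$.

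This half-space has Gaussian measure $1/2$. As in Step 2 of Theorem 3, Lemma 4 gives exponent $1/(4-2\beta)=\rho$. ∎

## 6. Conclusion

We have determined the statistical exponents of SimpleMKKM without an eigengap. Squaring the weights guarantees the rate $n^{-1/4}$, which is minimax optimal in $n$. Each fixed distribution has a better, rational exponent. The worst such exponent with $m$ kernels is exactly $2^{m-2}/(2^m-1)$. The embedding is more sensitive: its worst exponent is exponentially small in $m$, even when the population solution is unique.

Our results concern exact solutions of the relaxed problem (1), and we do not claim that benchmark datasets exhibit the slow rates. It remains open how the final $k$-means labels respond to these errors, and what the optimal dependence on $k$ and $m$ is in Theorem 1.

## References

Ben-Tal, A. and Nemirovski, A. *Lectures on Modern Convex Optimization*. SIAM, 2001.

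Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Bonnans, J. F. and Shapiro, A. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

Borwein, J. and Wolkowicz, H. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 83, 1981.

Ding, C., Sun, D., and Zhang, L. Characterization of the robust isolated calmness for a class of conic programming problems. *SIAM J. Optim.*, 27, 2017.

Fries, A., Reichstein, M., Blei, D., and Peters, J. Worst-case low-rank approximations. arXiv:2603.11304, 2026.

Huang, H.-C., Chuang, Y.-Y., and Chen, C.-S. Multiple kernel fuzzy clustering. *IEEE Trans. Fuzzy Syst.*, 20, 2012.

Kato, T. *Perturbation Theory for Linear Operators*. Springer, 1995.

Liang, W., Liu, X., Liu, Y., Ma, C., Zhao, Y., Liu, Z., and Zhu, E. Consistency of multiple kernel clustering. *ICML*, PMLR 202:20650–20676, 2023.

Liu, X. SimpleMKKM: Simple multiple kernel k-means. *IEEE Trans. Pattern Anal. Mach. Intell.*, 45, 2023.

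Liu, X., Zhu, E., Liu, J., Hospedales, T., Wang, Y., and Wang, M. SimpleMKKM: Simple multiple kernel k-means. arXiv:2005.04975, 2020.

Overton, M. L. and Womersley, R. S. Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices. *Math. Program.*, 62, 1993.

Pataki, G. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23, 1998.

Sturm, J. F. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10, 2000.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Wang, Z., Liu, M., Lei, J., Bach, F., and Guo, Z. StablePCA: Distributionally robust learning of shared representations from multi-source data. arXiv:2505.00940, 2025.

Xu, C., Yang, Y., and Wood, A. T. A. Fairness-regularized principal component analysis. arXiv:2611.33840, 2026.
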